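# Task Selection with Unknown Redundancy: Near-Optimal Sample Complexity for Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coreset-based meta-reinforcement learning assumes that a large task pool is close, in gradient space and uniformly over the policy parameter, to $L$ representative tasks. The learner cannot observe this structure, since tasks that agree at every policy tried so far may disagree at the next one. We ask how many queries are needed to exploit redundancy that is only known to exist. Selecting once, at the initial policy, can fail with just two distinct tasks. We give an algorithm that revises its selection $\tilde{\mathcal O}(L)$ times and finds an $\epsilon$-stationary point with $\tilde{\mathcal O}(\sqrt L/\epsilon^2+L^2/\epsilon)$ task queries, for any pool size and dimension. For $L\le\epsilon^{-2/3}$ this is optimal up to logarithmic factors, even among algorithms that are given the representatives and their weights. General variance-reduced methods guarantee only $\mathcal O(1/\epsilon^3)$ on large pools.

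## 1 Introduction

Model-agnostic meta-learning (MAML) trains a policy initialization on a pool of $M$ tasks (Finn et al., 2017). When many of these tasks are alike, a few should be able to stand in for the rest. Zhan, Toso, and Anderson (2025) measure this redundancy by the task selection bias

$$
b_L:=\min_{\mathcal S\subseteq\mathcal M,\ |\mathcal S|\le L}\ \frac1M\sum_{j\in\mathcal M}\min_{i\in\mathcal S}\xi_{i,j},
\qquad 
\xi_{i,j}:=\sup_\theta\|\nabla J_i(\theta)-\nabla J_j(\theta)\|, \tag{1}
$$

where $J_j$ is the reward of task $j$. They select $L$ tasks from gradients at the initial parameter and then train on that subset.

Suppose $b_L$ is small compared with $\epsilon$. A learner who is handed the optimal subset and its weights can reach gradient norm $\epsilon$ with $\mathcal O(L+\sqrt L/\epsilon^2)$ queries by variance reduction. However, (1) contains a supremum over all policies, so the subset cannot be read from local information. The weights are also difficult to obtain: estimating them takes many tasks, and identifying the type of one task can take $L-1$ queries. This leads to our question. *What is the price of not knowing which tasks are redundant?*

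**Contributions:** We show that the price is at most polylogarithmic when $L\le \epsilon^{-2/3}$.

- **Algorithmic:** No rule that selects only at the initial policy can guarantee a bias of order $b_L$ (Proposition 1). Algorithm 1 attains this guarantee by checking its progress and revising the selection after a failure. It is given no task features, labels, or distances.

- **Sample Complexity:** Algorithm 1 uses $\tilde{\mathcal O}(\sqrt L/\epsilon^2+L^2/\epsilon)$ queries, independently of $M$ and the dimension (Theorem 1). The first term is necessary even when the structure is known (Theorem 2). For $L=\mathcal O(1)$ and $M\ge\epsilon^{-2}$, this improves on general variance reduction by a factor $\tilde\Omega(1/\epsilon)$.

**Related Work:** SPIDER and PAGE use $\mathcal O(\min\{M+\sqrt M/\epsilon^2,\ 1/\epsilon^3\})$ queries (Fang et al., 2018; Li et al., 2021). These rates are optimal without further structure (Arjevani et al., 2023; Peng et al., 2026).

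Methods that exploit clusters receive them as input or compute them from data features (Hofmann et al., 2015; Allen-Zhu et al., 2016; Sokolov et al., 2026). Likewise, the coresets of Mirzasoleiman et al. (2020) rely on computable upper bounds on $\xi_{i,j}$.

Two works learn structure from gradient queries. Jadbabaie et al. (2022) learn weights from gradient probes, assuming strong convexity and well-conditioned probe matrices, and they query every component. Dorn (2026) finds a few unknown exceptions to given gradient predictions, and shows that discovery can dominate the cost. In our setting no predictions are given, and a probe may be uninformative. The tools we borrow are credited after Corollary 1.

## 2 Preliminaries

### 2.1 Model-Agnostic Meta-Reinforcement Learning

Let $\mathcal M$ be a pool of $M$ tasks with rewards $J_j:\mathbb R^d\to\mathbb R$. Write $\mathbb E_j$ for the uniform average over $\mathcal M$, and let $J:=\mathbb E_jJ_j$. An oracle call at $(j,\theta)$ returns $J_j(\theta)$ and $\nabla J_j(\theta)$. Sample complexity is the number of such calls.

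We call $\theta$ *$\epsilon$-stationary* if $\|\nabla J(\theta)\|\le\epsilon$. Zhan et al. (2025) use $\epsilon$ for the squared norm.

The MAML objective is $\mathbb E_jJ_j(\theta+\eta_{\rm inn}\nabla J_j(\theta))$. For twice differentiable rewards satisfying Assumptions 1 and 2 below, the chain rule shows that its gradient is within $2\eta_{\rm inn}\psi\phi$ of $\nabla J$. It therefore suffices to treat $J$ when $\eta_{\rm inn}=\mathcal O(\epsilon)$, as in Zhan et al. (2025). For larger inner steps, our results apply to the adapted rewards whenever these satisfy the assumptions.

### 2.2 Task Selection

**Proposition 1 (Selecting once).** *Consider any rule that observes the rewards near $\theta_0$ and chooses at most $L$ tasks, with nonnegative weights summing to one. For every $M\ge2L$ there is a pool of $M$ concave, $1$-smooth, $2$-Lipschitz rewards on $\mathbb R$ with $b_2=0$, such that the unique stationary point $\hat\theta$ of the weighted objective satisfies $\mathbb E|J'(\hat\theta)|^2\ge1/(2L)$.*

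Thus Theorem 1 of Zhan et al. (2025) requires an additional hypothesis. Its proof maximizes over $\theta$ an inequality obtained at $\theta_0$, although the selected subset depends on $\theta_0$.

We now describe our method, with rewards scaled so that $\|\nabla J_j\|\le1$. For $y\in\mathbb R^k$, let $|y|_k:=\|y\|/\sqrt k$.

#### 2.2.1 Measurements over the Task Pool

A *statistical query* is a function $q:\mathcal M\to[-1,1]$. The routine $\texttt{Mean}(q)$, constructed in Section 5.2, estimates $\mathbb E_jq(j)$ within a tolerance $\kappa$. We use it in two ways.

- The *slope* of $s\ge1$ consecutive steps of length $\eta$, leading from $x$ to $x'$, is $(J(x')-J(x))/(s\eta)$. We estimate it with $q(j)=(J_j(x')-J_j(x))/(s\eta)$.
- $\texttt{Probe}(\theta)$ draws independent $u_1,\dots,u_k\sim\mathcal N(0,I_d)$. Let $q_a(j)$ be $\langle u_a,\nabla J_j(\theta)\rangle/\sqrt k$ clipped to $[-1,1]$. The routine returns $y\in\mathbb R^k$ with $y_a=\sqrt k\,\texttt{Mean}(q_a)$.

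#### 2.2.2 Coresets and Their Refinement

Draw $K$ *candidate* tasks independently and uniformly from $\mathcal M$, and index them by $i\in[K]$. We maintain a convex set $W$ of plausible weights, initially $[0,2/K]^K$. We also maintain a subspace $U\subseteq\mathbb R^K$, initially spanned by the all-ones vector.

Let $w$ be the center of gravity of $W$. The polytope $\{\gamma\ge0:\gamma-w\perp U\}$ is bounded and contains $w$. Its vertices have at most $\dim U$ nonzero entries. Writing $w$ as a convex combination of vertices gives a random *coreset* $\gamma$ with

$$
\gamma\ge0,\qquad \mathbb E\gamma=w,\qquad \gamma-w\perp U,\qquad|\operatorname{supp}\gamma|\le\dim U. \tag{2}
$$

Two routines use this state. The number $\alpha$ is a working accuracy.

- $\texttt{CoresetGrad}(\theta)$ draws $k$ independent coresets and computes $\sum_i\gamma_i\nabla J_i(\theta)$ for each. Among these vectors, it returns one that is the center of a smallest ball containing more than half of them.
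- $\texttt{Refine}(\theta)$ runs $y\leftarrow\texttt{Probe}(\theta)$ and, with the same directions, computes $z_a=(\langle u_a,\nabla J_i(\theta)\rangle)_{i\in[K]}$. It adds $z_1,\dots,z_k$ to $U$ and sets
$$W\leftarrow\{w'\in W:\ |(\langle w',z_a\rangle)_{a\le k}-y|_k\le165\alpha\}.$$

**Algorithm 1: Task Selection with Unknown Redundancy**

Set $\theta\leftarrow\theta_0$. Repeat the following *block* at most $N$ times.

1. **Train.** Set $x\leftarrow\theta$ and run up to $\tau$ epochs. An epoch starts with $g\leftarrow\texttt{CoresetGrad}(x)$, and this starting point is its *anchor*. It then repeats the following $n$ times.
   - If $\|g\|\le\epsilon/10$, declare a *stall* and go to step 2.
   - Set $x^+=x+\eta g/\|g\|$. Add to $g$ the average of $\nabla J_j(x^+)-\nabla J_j(x)$ over $kn$ fresh uniform tasks. Set $x\leftarrow x^+$.
2. **Check.** If the block made a step, estimate its slope. If the estimate is below $\epsilon/20$, *reject* the block as follows. Split its nonempty epochs into two consecutive halves, keep the half with the smaller estimated slope, and repeat until one epoch remains. Call $\texttt{Refine}$ at its anchor and start the next block from $\theta$.
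3. **Accept.** Otherwise set $\theta\leftarrow x$. If there was a stall and $|\texttt{Probe}(\theta)|_k\le\epsilon/3$, **return** $\theta$. If there was a stall and this test fails, call $\texttt{Refine}$ at the last anchor.

The algorithm reports failure if it runs out of blocks or if $W$ has zero volume.

## 3 Theoretical Guarantees

### 3.1 Convergence Rate

**Assumption 1 (Smoothness).** Each $\nabla J_j$ is $\psi$-Lipschitz, and $\sup J-J(\theta_0)\le\Delta_0$, where $\psi,\Delta_0>0$.

**Assumption 2 (Bounded gradients).** $\|\nabla J_j(\theta)\|\le\phi$ for all $j$ and $\theta$.

Throughout, $\tilde{\mathcal O}$ hides powers of $\log(2+L+\phi/\epsilon+\psi\Delta_0/\epsilon^2)$. It hides no dependence on $M$ or $d$.

**Theorem 1 (Stationary solution).** *Suppose Assumptions 1 and 2 hold, $0<\epsilon\le\phi$, and $b_L\le10^{-7}\epsilon$. With the parameters in (3) below, with probability at least $3/4$, Algorithm 1 returns an $\epsilon$-stationary point within*

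$$
\tilde{\mathcal O}\left(\sqrt L\,\frac{\psi\Delta_0+\phi^2}{\epsilon^2}+\frac{L^2\phi}{\epsilon}\right)
$$

*oracle calls.*

**Derivative-free access:** Only step 1 needs whole gradients. The other steps use values and directional derivatives, the latter being the limits of two-point queries. If these are the only queries available, the cost is $\tilde{\mathcal O}(d\sqrt L\psi\Delta_0/\epsilon^2+dL^2+\sqrt L\phi^2/\epsilon^2+L^2\phi/\epsilon)$. The cost of checking and refining remains independent of $d$.

### 3.2 Optimality

**Theorem 2 (Lower bound).** *There are universal constants $0<c\le1\le C$ with the following property. For $1\le M\le c/\epsilon^2$, there is a dimension in which every randomized algorithm making at most $c\sqrt M/\epsilon^2$ calls finds an $\epsilon$-stationary point with probability at most $1/4$, on some pool of $M$ tasks with $\psi=\phi=\Delta_0=1$ and $\max_{i,j}\xi_{i,j}\le C\epsilon\sqrt M$.*

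The rate $\sqrt M/\epsilon^2$ under individual smoothness is due to Peng et al. (2026). We include a proof because we also need the bounds on $\phi$ and $\xi_{i,j}$.

**Corollary 1 (Sample complexity).** *Let $\psi=\phi=\Delta_0=1$, and let $\epsilon$ be sufficiently small.*

1. *For $L\le\epsilon^{-2/3}$, the optimal worst-case complexity over pools with $b_L\le10^{-7}\epsilon$ is $\tilde\Theta(\sqrt L/\epsilon^2)$, whether or not the clusters and weights are given.*
2. *Without knowing $L$, the bound of Theorem 1 is attained with probability $2/3$ for the least $L$ such that $b_L\le10^{-7}\epsilon/2$.*
3. *For $C\epsilon\le b\le c$, pools with $b_1\le b$ require $\Omega(b/\epsilon^3)$ calls in the worst case.*

Part 3 shows that, for constant $L$, a bias of order $\epsilon$ is necessary for an $\epsilon^{-2}$ rate.

**Proof idea:** The epochs use the recursive estimator of SPIDER, with coresets replacing the full gradient. A rejected block or a false stall exposes an anchor at which either $w$ or $U$ is inadequate. In the first case the volume of $W$ shrinks, and in the second a Gram determinant grows. Each can happen only $\tilde{\mathcal O}(L)$ times.

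The algorithm therefore asks $\tilde{\mathcal O}(L)$ statistical queries. Fresh samples for each would cost $L/\epsilon^2$ in total. The main step, Lemma 2, reduces this to $\sqrt L/\epsilon^2$. Evaluating a task on about $1/\lambda$ past queries predicts its next value with mean squared error $\lambda$. Estimating a correction of that size takes about $\lambda/\epsilon^2$ tasks. The product is $1/\epsilon^2$ at every scale, and adaptivity costs another factor $\sqrt L$.

This argument combines multilevel Monte Carlo (Giles, 2008), exponential weights (Cesa-Bianchi and Lugosi, 2006), and the stable median of Feldman and Steinke (2017). The coresets (2) are a form of balanced sampling (Deville and Tillé, 2004). The weight update is the classical center-of-gravity method. The determinant bound follows the analysis of greedy reduced bases (DeVore et al., 2013).

## 4 Conclusions and Future Work

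For $L\le\epsilon^{-2/3}$, unknown task redundancy can be exploited as efficiently as known redundancy, up to logarithmic factors. The result counts calls to an exact oracle. We have not optimized constants or computation, and Algorithm 1 computes centers of gravity. It also queries tasks outside its coresets, so it does not limit training to a few distinct tasks.

We do not know whether the term $L^2/\epsilon$ can be removed, or what the exact complexity is when $b_L\gg\epsilon$. An extension to MAML-LQR would also have to keep rejected blocks inside the stabilizing set.

## References

- Z. Allen-Zhu, Y. Yuan, K. Sridharan (2016). Exploiting the structure: Stochastic gradient methods using raw clusters. arXiv:1602.02151.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
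- N. Cesa-Bianchi, G. Lugosi (2006). *Prediction, Learning, and Games.*
- J.-C. Deville, Y. Tillé (2004). Efficient balanced sampling: The cube method. *Biometrika.*
- R. DeVore, G. Petrova, P. Wojtaszczyk (2013). Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*
- Y. Dorn (2026). The query complexity of unknown sparse gradient residuals. arXiv:2611.16638.
- C. Fang, C. J. Li, Z. Lin, T. Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS.*
- V. Feldman, T. Steinke (2017). Generalization for adaptively-chosen estimators via stable median. *COLT.* arXiv:1706.05069.
- C. Finn, P. Abbeel, S. Levine (2017). Model-agnostic meta-learning for fast adaptation of deep networks. *ICML.*
- M. Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- B. Grünbaum (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*
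- T. Hofmann, A. Lucchi, S. Lacoste-Julien, B. McWilliams (2015). Variance reduced stochastic gradient descent with neighbors. *NeurIPS.*
- A. Jadbabaie, A. Makur, D. Shah (2022). Federated optimization of smooth loss functions. arXiv:2201.01954.
- Z. Li, H. Bao, X. Zhang, P. Richtárik (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML.*
- B. Mirzasoleiman, J. Bilmes, J. Leskovec (2020). Coresets for data-efficient training of machine learning models. *ICML.*
- Y. Peng, Z. Tang, W. Jia (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- I. Sokolov, L. Condat, P. Richtárik (2026). SILAGE: Memory-efficient, full-gradient-free nonconvex optimization for nested finite sums. arXiv:2606.15832.
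- W. Wu et al. (2026). Matching randomized bounds for finite-sum nonconvex-concave optimization. arXiv:2610.16991.
- D. Zhan, L. F. Toso, J. Anderson (2025). Coreset-based task selection for sample-efficient meta-reinforcement learning. arXiv:2502.02332.

## 5 Appendix

**Roadmap:** Section 5.1 fixes the parameters and states the results we use. Section 5.2 constructs $\texttt{Mean}$. Sections 5.3 and 5.4 analyze the candidates and bound the number of refinements. Theorems 1 and 2 are proved in Sections 5.5 and 5.6, and the remaining statements in Section 5.7.

### 5.1 Notation and Background Results

Dividing the rewards by $\phi$, we assume $\phi=1$ in Sections 5.2–5.5. In particular $\xi_{i,j}\le2$. The parameters are

$$
\begin{gathered}
\alpha=10^{-7}\epsilon,\quad K=\lceil1001L/\alpha\rceil,\quad \eta=\alpha/\psi,\quad n=\lceil\sqrt L\rceil,\quad \tau=\Big\lceil\frac{25\Delta_0}{Ln\eta\epsilon}\Big\rceil,\\
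N=\lceil C_1L\log K\rceil,\quad k=\lceil C_2\log(K\tau)\rceil,\quad\kappa=\alpha/k,\quad v=240\alpha,\quad R=3kN.
\end{gathered}\tag{3}
$$

Here $C_1$, and then $C_2$, are sufficiently large universal constants. The routine $\texttt{Mean}$ uses $\kappa$, $v$ and $R$. Below, $c>0$ denotes a universal constant.

**Lemma 1 (Feldman and Steinke, 2017).** *Let $t,R\in\mathbb N$ and $\zeta,\beta\in(0,1/2)$. There is a mechanism that takes $\mathcal O\big(t\sqrt{R\log(1/\beta)}\log(R/(\beta\zeta))\big)$ independent samples from a distribution and answers $R$ adaptively chosen $[-1,1]$-valued queries. With probability $1-\beta$, every answer is within $2\sqrt{\operatorname{Var}(q)/t}+\zeta$ of $\mathbb Eq$. The mechanism uses a query only through its values on the sample.*

We also use three standard facts.

**(F1)** (Pinelis, 1994.) For a Euclidean martingale started at zero with $m$ increments of norm at most $b$, the probability that its norm ever reaches $r$ is at most $2e^{-r^2/(2mb^2)}$.

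**(F2)** (Grünbaum, 1960.) A closed convex subset of a convex body that excludes the center of gravity has at most a fraction $1-1/e$ of the volume.

**(F3)** Let $Z$ be a positive semidefinite quadratic form in a standard Gaussian vector. Then $\mathbb P(Z\ge\mathbb EZ/4)\ge3/16$, by the Paley–Zygmund inequality and $\mathbb EZ^2\le3(\mathbb EZ)^2$. Also $\mathbb P(Z>k\mathbb EZ)\le\sqrt2e^{-k/4}$. Finally, for fixed $x$ and independent standard Gaussian $u_a$, with probability at least $1-2e^{-ck}$,

$$
\tfrac12\|x\|\le|(\langle u_a,x\rangle)_{a\le k}|_k\le2\|x\|. \tag{4}
$$

### 5.2 Answering the Statistical Queries

Fix the candidates and a map $\pi:\mathcal M\to[K]$ that is unknown to the algorithm. Call a query *$v$-fitted* if $\mathbb E_j(q(j)-q(\pi(j)))^2\le v$. An *evaluation* is the computation of one value $q(j)$.

**Lemma 2.** *Let $0<v\le1/16$ and $0<\kappa<1$. There is a routine $\texttt{Mean}$ such that, for $R$ adaptively chosen queries, the following holds with probability $0.99$. All answers are within $\kappa$. If all queries are $v$-fitted, the number of evaluations is, up to logarithmic factors in $R,K,1/v,1/\kappa$, at most*

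$$
\frac{\sqrt R}{\kappa^2}+\frac{R^{3/2}v}{\kappa^2}+\frac{R^2}{v}+RK.
$$

*Proof.* Let $H=\lfloor\log_2(1/(8v))\rfloor$ and $\lambda_a=2^{-a}$. Each level $a\in[H]$ keeps a list $\mathcal L_a$ of past queries, initially empty. Let $\mathcal L_0=\emptyset$. Every query is evaluated on all candidates, and all evaluations are stored.

**Prediction.** For a new query $q$, define

$$
p_a(j)=\frac{\sum_i\omega_{a,i}(j)\,q(i)}{\sum_i\omega_{a,i}(j)},\qquad
\omega_{a,i}(j)=\exp\Big(-\frac18\sum_{q'\in\mathcal L_a}(q'(i)-q'(j))^2\Big),
$$

and let $e_a(q)=\mathbb E_j(q(j)-p_a(j))^2$. Estimate these errors on $\mathcal O(\log(2RH)/v)$ fresh tasks, each evaluated on all queries so far.

If the estimate at level $a$ exceeds $\lambda_a$, append $q$ to $\mathcal L_a$ and set $h_a=q$. Otherwise set $h_a=p_a$. Also set $h_0=0$ and $h_{H+1}=q$.

By the multiplicative Chernoff bound, with probability $0.995$, at all times and levels an appended query has $e_a(q)>\lambda_a/2$ and any other query has $e_a(q)<2\lambda_a$. On this event $\mathbb E_j(q-h_a)^2\le2\lambda_a$ for $0\le a\le H+1$. Hence

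$$
\mathbb E_j(h_a-h_{a-1})^2\le12\lambda_a,\qquad 1\le a\le H+1. \tag{5}
$$

**Accuracy.** Give each level $a\in[H+1]$ an independent copy of the mechanism in Lemma 1, with

$$
t_a=\Big\lceil\frac{192\lambda_a(H+1)^2}{\kappa^2}\Big\rceil,\qquad\zeta=\frac{\kappa}{4(H+1)},\qquad\beta=\frac1{200(H+1)}.
$$

Ask it the query $(h_a-h_{a-1})/2$, and return twice the sum of the answers. The sample of one copy influences later queries only through that copy's answers, so Lemma 1 applies. By (5), each doubled answer has error at most $\kappa/(H+1)$. The sum telescopes, giving error at most $\kappa$.

**Length of the lists.** For $y\in[-1,1]$, the function $x\mapsto e^{-(x-y)^2/8}$ is concave on $[-1,1]$. By Jensen's inequality, appending $q$ multiplies $\sum_i\omega_{a,i}(j)$ by at most $e^{-(p_a(j)-q(j))^2/8}$. This sum starts at $K$ and is always at least $\omega_{a,\pi(j)}(j)$. Taking logarithms and averaging over $j$, for $v$-fitted queries we obtain

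$$
\frac{\lambda_a}2|\mathcal L_a|\le\sum_{q\in\mathcal L_a}e_a(q)\le v|\mathcal L_a|+8\log K.
$$

Since $v\le\lambda_a/8$, this gives $|\mathcal L_a|\le22\log K/\lambda_a$.

**Cost.** Level $a$ has $\tilde{\mathcal O}(t_a\sqrt R)$ sampled tasks. For $a\le H$, they are evaluated only on $\mathcal L_a\cup\mathcal L_{a-1}$, which contains at most $\min\{R,33\log K/\lambda_a\}$ queries. Such a level costs $\tilde{\mathcal O}(\sqrt R/\kappa^2+R^{3/2})$.

At level $H+1$, tasks are evaluated on all queries. Since $\lambda_{H+1}<8v$, this costs $\tilde{\mathcal O}(R^{3/2}(1+v/\kappa^2))$. The error estimates cost $\tilde{\mathcal O}(R^2/v)$, and the candidates cost $RK$. ∎

### 5.3 The Candidate Tasks

Fix a subset attaining $b_L\le\alpha$, and assign each task to a nearest member. Let $\xi_j$ be the distance from task $j$ to its representative. Let $p_l>0$ be the fraction of the pool in cluster $l$, let $K_l$ be the number of candidates in it, and put $\delta_l=Kp_l-K_l$. With probability at least $1-3/40$,

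$$
\frac1K\sum_i\xi_i\le40\alpha,\qquad
\mathbb E_j\min_{i\in[K]}\xi_{i,j}\le120\alpha,\qquad
\sum_l\frac{\delta_l^2}{Kp_l}\le40L. \tag{6}
$$

This follows from Markov's inequality. The first and third quantities have means at most $\alpha$ and $L$. For the second, compare $j$ with the first candidate in its cluster, which is uniform in that cluster if it exists. The mean is then at most $2b_L+2\sum_lp_l(1-p_l)^K\le2\alpha+2L/K\le3\alpha$.

From now on we fix candidates satisfying (6).

**Lemma 3 (Good weights).** *Let $W^\star$ be the set of $w'\in[0,2/K]^K$ such that*
$$\sup_\theta\Big\|\sum_iw_i'\nabla J_i(\theta)-\nabla J(\theta)\Big\|\le82\alpha.$$
*Then $W^\star$ has at least a fraction $K^{-L}96^{-401L}$ of the volume of $[0,2/K]^K$.*

*Proof.* Draw $w'$ uniformly, and let $X_l$ be the sum of $Kw_i'-1$ over the candidates in cluster $l$. The $X_l$ are independent sums of uniform variables on $[-1,1]$. Replacing each task by its representative bounds the supremum by

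$$
\sum_iw_i'\xi_i+\frac1K\sum_l|X_l-\delta_l|+b_L\le81\alpha+\frac1K\sum_l|X_l-\delta_l|.
$$

It therefore suffices that $\sum_l|X_l-\delta_l|\le1001L$.

Suppose first that $|\delta_l|>K_l/4$. Then $Kp_l\le5|\delta_l|$, and always $|X_l-\delta_l|\le5|\delta_l|\le25\delta_l^2/(Kp_l)$. By (6), these clusters contribute at most $1000L$.

Now suppose $|\delta_l|\le K_l/4$. A sum $Y$ of $s$ independent uniform variables has $\mathbb EY^2=s/3$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(Y\ge\sqrt s/2)\ge1/96$.

Split the $K_l$ variables into $m_l=\max\{1,\lceil8\delta_l^2/K_l\rceil\}\le K_l$ groups, each of size at least $K_l/(2m_l)$. With probability at least $96^{-m_l}$, we have $X_l\ge\sqrt{m_lK_l/8}\ge|\delta_l|$. The density of $X_l$ is even, unimodal, and supported on $[-K_l,K_l]$. Hence

$$\mathbb P(|X_l-\delta_l|\le1)\ge96^{-m_l}/K.$$

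For these clusters $Kp_l\le5K_l/4$, so (6) gives $\sum_l m_l\le L+10\cdot40L=401L$. Multiplying the probabilities proves the claim. ∎

### 5.4 Gradient Estimation Error

The bias $b_L$ controls only the first moment of the $\xi_i$. To use a Euclidean argument, we introduce a weighted norm that appears only in the analysis. Let $\nu_i=\xi_i+\alpha$ and $\bar\nu=\frac1K\sum_i\nu_i\le41\alpha$, and define

$$\|z\|_*^2=\frac{\bar\nu}K\sum_i\frac{z_i^2}{\nu_i}.$$

Let $G(\theta)\in\mathbb R^{K\times d}$ have rows $\nabla J_i(\theta)$. Let $D(\theta)^2$ be the sum of the squared $*$-distances from its columns to $U$. We call $\theta$ *covered* by the current state if

$$
\|G(\theta)^\top w-\nabla J(\theta)\|\le1400\alpha\qquad\text{and}\qquad D(\theta)\le1400\alpha. \tag{7}
$$

**Lemma 4 (Covered anchors).** *Suppose an epoch starts at a covered anchor. With conditional probability at least $1-3e^{-k/8}$, we have $\|g-\nabla J(x)\|\le84001\alpha$ throughout the epoch.*

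*Proof.* Subtract from each column of $G=G(x)$ at the anchor its $*$-orthogonal projection onto $U$. Call the rows of the remainder $r_i$. By (2) and the Cauchy–Schwarz inequality,

$$
\mathbb E\|G^\top(\gamma-w)\|=\mathbb E\Big\|\sum_i(\gamma_i-w_i)r_i\Big\|\le2\sum_iw_i\|r_i\|\le\frac4K\sum_i\|r_i\|\le4D(x).
$$

One coreset thus has expected error at most $7000\alpha$, and error at most $28000\alpha$ with probability $3/4$. By Hoeffding's inequality, more than half of the $k$ coresets meet this bound, except with probability $e^{-k/8}$. The selected ball then has radius at most $56000\alpha$ and contains one of these accurate vectors. So $\texttt{CoresetGrad}$ has error at most $84000\alpha$.

During the epoch, the change in $g-\nabla J(x)$ is a martingale with at most $kn^2$ increments. Each has norm at most $2\psi\eta/(kn)=2\alpha/(kn)$. By (F1), this change stays below $\alpha$ except with probability $2e^{-k/8}$. ∎

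Call a probe *accurate* if $|y_a-\langle u_a,\nabla J(\theta)\rangle|\le\alpha$ for every $a$.

**Lemma 5 (Few refinements).** *Outside an event of probability $\mathcal O(Ne^{-ck})$, the following holds. If all probes are accurate, then $W$ keeps positive volume, and $\texttt{Refine}$ is called at uncovered points $\mathcal O(L\log K)$ times. The implied constants do not depend on $C_1$ or $C_2$.*

*Proof.* The directions in each call are independent of its point $\theta$ and of the current state. We count failures of the two conditions in (7) separately.

**First condition.** Fix $w'\in W^\star$. If (4) holds for $G(\theta)^\top w'-\nabla J(\theta)$, an accurate probe does not remove $w'$, because $2\cdot82\alpha+\alpha=165\alpha$. The probability that (4) fails for $w'$ in some call is at most $2Ne^{-ck}$. By Fubini's theorem and Markov's inequality, at least half of $W^\star$ survives, outside an event of probability $4Ne^{-ck}$.

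Apply (4) also to the center of gravity $w$ in each call. If the first condition in (7) fails, the measured error of $w$ is at least $700\alpha-\alpha>165\alpha$. Thus $w$ is removed, and (F2) multiplies the volume of $W$ by at most $1-1/e$. By Lemma 3, this happens $\mathcal O(L\log K)$ times.

**Second condition.** Let $E\subseteq\mathbb R^K$ be the space of vectors that are constant on clusters, so $\dim E\le L$. For $z=G(\theta)u$ with standard Gaussian $u$,

$$
\mathbb E\operatorname{dist}_*(z,U)^2=D(\theta)^2,\qquad
\mathbb E\operatorname{dist}_*(z,E)^2\le\bar\nu^2\le(41\alpha)^2,\qquad
\mathbb E\|z\|_*^2\le\bar\nu/\alpha\le41.
$$

Put $\sigma=41\sqrt{32}\,\alpha$, so that $3\sigma<700\alpha$. Suppose $D(\theta)>1400\alpha$. By (F3) and Markov's inequality, with probability at least $3/16-2/32=1/8$,

$$
\operatorname{dist}_*(z,U)\ge3\sigma,\qquad\operatorname{dist}_*(z,E)\le\sigma,\qquad\|z\|_*^2\le32\cdot41. \tag{8}
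$$

Outside an event of probability $N(7/8)^k$, each such call therefore adds to $U$ a vector satisfying (8).

Choose one such vector from each of $m>L$ calls. Each has distance at least $3\sigma$ from the span of the earlier ones. Hence $m\le K$, and their Gram determinant in the $*$-inner product is at least $(9\sigma^2)^m$.

Let $s_1\ge\dots\ge s_m$ be their singular values in this inner product. By (8), $s_1^2/\sigma^2\le m/\alpha^2\le K^3$. The Eckart–Young theorem gives $\sum_{a>L}s_a^2\le m\sigma^2$. Using $x\le e^x$,

$$
9^m\le\prod_{a=1}^m\frac{s_a^2}{\sigma^2}\le K^{3L}\exp\Big(\sum_{a>L}\frac{s_a^2}{\sigma^2}\Big)\le K^{3L}e^m.
$$

Thus $m\le3L\log K$. ∎

### 5.5 Proof of Theorem 1 (Stationary Solution)

**Good events.** Choose $C_2$ so that $k\ge\max\{4,1+2\lceil\log_2\tau\rceil\}$. A block asks at most $3k$ statistical queries, so there are at most $R$ in total.

Let $\pi(j)$ be a candidate nearest to $j$. By (6), $\mathbb E_j\xi_{j,\pi(j)}^2\le240\alpha=v$. Every slope query takes values in $[-1,1]$ and satisfies $|q(j)-q(i)|\le\xi_{i,j}$, so it is $v$-fitted. For a probe query, clipping is a contraction, so

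$$
\mathbb E_j(q_a(j)-q_a(\pi(j)))^2\le\frac1k\,\mathbb E_j\langle u_a,\nabla J_j(\theta)-\nabla J_{\pi(j)}(\theta)\rangle^2.
$$

By (F3), it is $v$-fitted except with probability $\sqrt2e^{-k/4}$.

The clipping bias $|\sqrt k\,\mathbb E_jq_a(j)-\langle u_a,\nabla J(\theta)\rangle|$ has mean at most $\mathbb E(|Z|-\sqrt k)_+\le e^{-k/2}$, where $Z\sim\mathcal N(0,1)$. It exceeds $\alpha/2$ with probability at most $2e^{-k/2}/\alpha$. Since $\sqrt k\kappa\le\alpha/2$, a probe is accurate when these biases are small and $\texttt{Mean}$ succeeds.

We also require the conclusions of Lemmas 4 and 5, and (4) for $\nabla J(\theta)$ in each stopping test. Apart from (6) and Lemma 2, the total failure probability is $\mathcal O(N(\tau+k)e^{-ck}/\alpha)$. This is at most $0.05$ for large $C_2$. All the events therefore hold with probability at least $1-3/40-0.01-0.05>3/4$. We assume they do.

**Correctness.** If the stopping test passes, then $\|\nabla J(\theta)\|\le2(\epsilon/3+\alpha)\le\epsilon$.

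**Every refinement is at an uncovered point.** Consider an epoch with a covered anchor. Since $84002\alpha\le\epsilon/30$, Lemma 4 and smoothness give, at every step,

$$
J(x^+)-J(x)\ge\eta\big(\|g\|-84001\alpha-\alpha/2\big)\ge\eta\epsilon/15.
$$

If this epoch stalls, then $\|\nabla J(x)\|\le2\epsilon/15$. A stopping test at that point has value at most $4\epsilon/15+\alpha\le\epsilon/3$, and passes. So step 3 refines only at uncovered anchors.

A rejected block has true slope below $\epsilon/20+\kappa$. The slope of a run of epochs is a weighted average of the slopes of its halves. Each bisection therefore increases the true slope by at most $2\kappa$. The last remaining epoch has slope below

$$\epsilon/20+(1+2\lceil\log_2\tau\rceil)\kappa\le\epsilon/20+\alpha<\epsilon/15,$$

so its anchor is uncovered as well.

**Termination.** An accepted block that makes a step has slope at least $\epsilon/20-\kappa\ge\epsilon/25$. Thus $J(\theta)$ never decreases. An accepted block without a stall increases it by at least $\tau n\eta\epsilon/25\ge\Delta_0/L$, so there are at most $L$ such blocks.

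Every other block either returns or refines at an uncovered point. By Lemma 5, the algorithm returns within $N$ blocks when $C_1$ is large.

**Cost.** Since $\dim U\le1+kN$, an epoch uses at most $k(1+kN)+2kn^2=\tilde{\mathcal O}(L)$ calls. Training therefore costs

$$
\tilde{\mathcal O}(N\tau L)=\tilde{\mathcal O}\big(L^2+\sqrt L\,\psi\Delta_0/\epsilon^2\big).
$$

The candidate gradients in $\texttt{Refine}$ cost at most $NK=\tilde{\mathcal O}(L^2/\epsilon)$ calls. Each evaluation of a statistical query takes at most two calls. With the parameters in (3), Lemma 2 bounds their total by $\tilde{\mathcal O}(\sqrt L/\epsilon^2+L^2/\epsilon)$. Restoring $\phi$ completes the proof. ∎

### 5.6 Proof of Theorem 2 (Lower Bound)

We use a chain in the style of Carmon et al. (2020), with a gate as in Arjevani et al. (2023). Each link is spread over all tasks, as in Peng et al. (2026). Hiding a direction as the normalized sum of an orthonormal frame also appears in Wu et al. (2026). Notation in this section is local.

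**Construction.** Fix smooth functions with the following properties.

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.
- $\Phi:\mathbb R\to[0,4]$ is nondecreasing, equals $2+y$ on $[-1,1]$, and is locally constant outside $[-2,2]$.
- $m:[0,\infty)\to[0,1]$ equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$.
- $p$ is nondecreasing, vanishes on $[0,2]$, and has $p'=1$ on $[3,\infty)$.

For $a=(a_1,\dots,a_T)\in(\mathbb R^M)^T$, let $r_t$ be the distance from $a_t$ to the cube $[-\frac1{8\sqrt M},\frac1{8\sqrt M}]^M$. Let $e=M^{-1/2}(1,\dots,1)$ and $y_0=1$. Define

$$
z_{t,j}=m(r_t)\sqrt M\,a_{t,j},\qquad y_t=\mathbb E_jz_{t,j}=m(r_t)\langle e,a_t\rangle,
$$
$$
\chi_t=m\Big(32\operatorname{dist}\big((y_t,\dots,y_T),[-\tfrac14,\tfrac14]^{T-t+1}\big)\Big),
$$
$$
\Lambda(y)=\sum_{t=1}^T\big[\Psi(-y_{t-1})\Phi(-y_t)-\Psi(y_{t-1})\Phi(y_t)\big],
$$
$$
G=\Lambda(y)+C_3\sum_tp(r_t),\qquad G_j=G+\sum_t\Psi(|y_{t-1}|)\,\chi_t\,(y_t-z_{t,j}).
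$$

Then $\mathbb E_jG_j=G$. Let $V\in\mathbb R^{d\times MT}$ have uniformly random orthonormal columns $v_{t,j}$. Put $\rho=C_5\sqrt T$ and

$$
F_j(x)=m(\|x\|/\rho)\,G_j(V^\top x)+C_4\sqrt T\rho\,p(\|x\|/\rho),\qquad F=\mathbb E_jF_j.
$$

The universal constants $C_3,C_4,C_5\ge1$ are chosen below, in that order.

**Regularity.** Where $m(r_t)\ne0$, we have $\|a_t\|\le5$. So $y_t$, its gradient, and the Lipschitz constant of its gradient are $\mathcal O(1)$. The same quantities for $z_{t,j}$ are $\mathcal O(\sqrt M)$.

The function $\Lambda$ has bounded partial derivatives and a bounded tridiagonal Hessian. Since the $y_t$ depend on disjoint blocks, $G$ is $\mathcal O(1)$-smooth and $\mathcal O(\sqrt T)$-Lipschitz. Similarly, $\chi_t$ is $\mathcal O(1)$-smooth and $\mathcal O(1)$-Lipschitz.

The $t$-th term of $G_j-G$ is supported where $|y_{t-1}|\ge1/2$ and $|y_s|\le3/8$ for all $s\ge t$. These closed sets are disjoint. Hence $G_j-G$, its gradient, and its smoothness constant are $\mathcal O(\sqrt M)$.

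Finally, $G(0)=-2$, $G\ge-4T$, and $|G(V^\top x)|=\mathcal O(\sqrt T\rho)$ for $\|x\|\le4\rho$. The product rule shows that $F_j$ is $\mathcal O(\sqrt M)$-smooth and

$$
\|\nabla F\|=\mathcal O(\sqrt T),\qquad\|\nabla F_j-\nabla F\|=\mathcal O(\sqrt M),\qquad F(0)-\inf F\le4T. \tag{9}
$$

**Large gradients.** We claim that $\|\nabla F(x)\|\ge1/2$ if $\|x\|\ge3\rho$ or $|y_T|<1$, where $a=V^\top x$.

For $\|x\|\ge3\rho$, the last term of $F$ dominates when $C_4$ is large. For $\|x\|<3\rho$, we have $V^\top\nabla F=\nabla G(a)+\lambda a$, with $0\le\lambda\le1/20$ when $C_5$ is large.

If some $r_t\ge3$, take the inner product of block $t$ with the unit vector $\nabla r_t$. Since $\langle a_t,\nabla r_t\rangle\ge0$, the result is at least $C_3-\mathcal O(1)\ge1$.

Otherwise, take the first $t$ with $|y_t|<1$. Then $\partial_t\Lambda\le-1$ and

$$\nabla_{a_t}G=(\partial_t\Lambda)e+C_3p'(r_t)\nabla r_t.$$

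If $p'(r_t)\ne0$, then $r_t\ge2$ and $|\langle e,\nabla r_t\rangle|\le(1+1/8)/2=9/16$. In either case $\|\nabla_{a_t}G\|\ge0.8$. As $\|\lambda a_t\|\le0.2$, the claim follows.

**One column per call.** Consider an ideal oracle that reveals columns of $V$. Let $t$ be the first block that is not fully revealed. On a call $(j,x)$, the oracle reveals $v_{t,j}$ and answers with all unrevealed columns replaced by zero. Once $\lceil M/2000\rceil$ columns of block $t$ are revealed, it reveals the rest of that block.

Call $x$ *tame* if $\|x\|>4\rho$, or if $|\langle x,v\rangle|<1/(8\sqrt M)$ for every column $v$ that is unrevealed before the call. We show that the ideal and true answers agree at tame points. This is immediate when $\|x\|>4\rho$. In the other case,

$$|y_t|\le5/\sqrt{2000}+1/8<1/4,\qquad |y_s|\le1/8\quad(s>t).$$

Thus all terms with index above $t$ vanish, and $\chi_t=1$. The $t$-th correction cancels the term $-\Psi(|y_{t-1}|)y_t$ in $\Lambda$ and replaces it by $-\Psi(|y_{t-1}|)z_{t,j}$. The distances $r_s$ and the earlier gates do not depend on the unrevealed coordinates within this open range. So the only previously unrevealed coordinate on which $G_j$ can depend there is $a_{t,j}$, and the answers agree.

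Given the ideal transcript, each unrevealed column $v$ is uniform on the unit sphere orthogonal to the revealed ones. For $\|x\|\le4\rho$, this gives $\mathbb E\langle x,v\rangle^2\le16\rho^2/(d-MT)$.

Consider an algorithm making fewer than $T\lceil M/2000\rceil$ calls. For large $d$, Markov's inequality and a union bound show that all its queries and its output are tame with probability at least $3/4$. On this event the true and ideal runs coincide. Block $T$ is unfinished, so the output has $\|\nabla F\|\ge1/2$. By averaging, some fixed $V$ has the same failure probability.

**Scaling.** Set $\theta_0=0$ and $J_j(\theta)=-4\epsilon\ell F_j(\theta/\ell)$, where

$$\ell=C_6\epsilon\sqrt M,\qquad T=\lfloor c_0/(\epsilon^2\sqrt M)\rfloor.$$

Choose $C_6$ large, then $c_0$ small, then $c$ small. For $M\le c/\epsilon^2$ we have $T\ge1$. The smoothness bound and (9) give $\psi,\phi,\Delta_0\le1$ and $\xi_{i,j}=\mathcal O(\epsilon\sqrt M)$. The output has $\|\nabla J\|\ge2\epsilon$ with probability at least $3/4$, and $TM/2000=\Omega(\sqrt M/\epsilon^2)$. ∎

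### 5.7 Proofs of Corollary 1 and Proposition 1

**Corollary 1.** For part 1, $L^2/\epsilon\le\sqrt L/\epsilon^2$ in the stated range. For the lower bound, take $M=L$ in Theorem 2. Then $b_L=0$, and the clusters and weights are known. Making labeled copies of the tasks gives arbitrarily large pools with the same bound.

For part 2, run Algorithm 1 at accuracy $\epsilon/2$ with $L'=1,2,4,\dots$, stopping each run at its budget. Estimate the gradient at each output with $\mathcal O(\log(2L')/\epsilon^2)$ fresh tasks. By (F1), the error exceeds $\epsilon/4$ with probability at most $1/(100L')$. Accept when the estimate has norm at most $3\epsilon/4$. With probability at least $3/4-1/50>2/3$, a correct output is accepted at some $L'<2L$. The budgets sum geometrically.

For part 3, take $M=\lfloor(b/(C\epsilon))^2\rfloor$ in Theorem 2. ∎

**Proposition 1.** Let $\theta_0=0$ and draw independent uniform signs $s_j$. Define $J_j(0)=0$, and let $J_j'(\theta)$ be $4+s_j-\theta$ clipped to $[-2,2]$. There are at most two distinct tasks, and all tasks agree on $(-\infty,1]$. The selected weights $\gamma$ are therefore independent of the signs.

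All derivatives are positive below $3$, negative above $5$, and unclipped on $[3,5]$. Hence $\hat\theta=4+\sum_j\gamma_js_j$, and

$$
\mathbb E|J'(\hat\theta)|^2=\mathbb E\sum_j\Big(\gamma_j-\frac1M\Big)^2=\mathbb E\sum_j\gamma_j^2-\frac1M\ge\frac1L-\frac1M\ge\frac1{2L}.
$$

Some fixed choice of signs attains this bound. ∎
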